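# Ordering Dense Linear Bayesian Networks from $p/\log^2 p$ Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the sample size needed to learn the topological ordering of a linear Bayesian network with no sparsity assumption. Suppose that the covariance matrix has a bounded diagonal and a bounded inverse, and that the backward selection condition holds with a constant gap. Then the minimax sample size for $p$ nodes is $\Theta(p/\log^2p)$. The proposed algorithm extrapolates conjugate posterior means of the inverse covariance matrix to zero shrinkage. In $O(p^3\log p)$ operations, it finds an ordering and estimates every edge weight to any fixed accuracy, even for complete graphs with heavy-tailed errors. The matching lower bound holds for Gaussian networks with exactly equal error variances, and for the direction of a single strong edge.

## 1 Introduction

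A linear Bayesian network (BN) writes each variable as a linear function of its parents plus an independent error. Under suitable conditions on the error variances, observational data identify the graph (Peters and Bühlmann, 2014; Ghoshal and Honorio, 2018). Most algorithms first determine which variables come earlier and then estimate the edges.

High-dimensional guarantees under these conditions fall into two groups. Forward algorithms need a small maximum indegree $d_{in}$ (Chen et al., 2019; Gao et al., 2022; Daskalakis et al., 2025; Shin et al., 2026). Backward algorithms need a small maximum degree $d_M$ of the moralized graph (Ghoshal and Honorio, 2018; Park et al., 2021). Hwang et al. (2023) give a Bayesian backward algorithm, and use a star graph to show how its guarantee breaks down on dense networks. When the degrees are of order $p$, all these results require at least order $p$ samples.

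The objective of this paper is to find out whether sparsity is needed to order $p$ variables from $o(p)$ samples. We keep the dependency assumption of Hwang et al. (2023) and a minimum gap assumption, and drop their signal and sparsity conditions. We prove three results.

1. A polynomial-time algorithm recovers an ordering, and all weights to any fixed accuracy, from $O(p/\log^2p)$ samples (Theorem 1).
2. Every method needs order $p/\log^2p$ samples, even for equal-variance Gaussian networks (Theorem 2).
3. Under backward selection, a small indegree does not restore a logarithmic rate. Star graphs of indegree one already need order $\sqrt p$ samples (Proposition 4).

The upper bound faces two obstacles. The largest eigenvalue of the covariance matrix may be of order $p$. In addition, backward elimination chooses its subproblems from exponentially many candidates, using the data on which it then solves them. For the lower bound, the obstacle is that equal error variances impose $p$ nonlinear constraints on the hard instances.

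Section 2 gives notation and reviews earlier work. Section 3 describes the algorithm, and Section 4 states and illustrates the guarantees. Section 5 compares them with existing results, and Section 6 concludes. All proofs are in the appendices.

## 2 Background

### 2.1 Bayesian Networks

Let $G=(V,E)$ be a directed acyclic graph with $V=\{1,\dots,p\}$. An *ordering* is a permutation in which every parent precedes its children. A set $S\subseteq V$ is *ancestral* if it contains the parents of all its members. A *sink* of $S$ is a node of $S$ with no child in $S$. We write $\|\cdot\|$ for the Euclidean and operator norms.

### 2.2 Linear Bayesian Networks

We observe $n$ independent copies $X^{(1)},\dots,X^{(n)}$ of
$$X=BX+\epsilon .$$
Here $B_{jk}=\beta_{k,j}$ is nonzero exactly when $k\to j$. The errors are independent and centered, with variances $\sigma_j^2>0$. Let $\Sigma$ be the covariance matrix of $X$ and $\Sigma_S$ its principal submatrix on $S$. Define
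$$\Omega^S=(\Sigma_S)^{-1},\qquad \omega_S=\min_{j\in S}\Omega^S_{jj}.$$

If $S$ is ancestral, then $X_S$ is itself a linear BN. For $\ell\in S$, a sink $j$ of $S$, and $k\in S\setminus\{j\}$, this gives
$$\Omega^S_{\ell\ell}=\frac1{\sigma_\ell^2}+\sum_{c\in S}\frac{\beta_{\ell,c}^2}{\sigma_c^2},\qquad \beta_{k,j}=-\frac{\Omega^S_{jk}}{\Omega^S_{jj}}.\tag{1}$$
The backward selection condition of Ghoshal and Honorio (2018) ensures that the smallest diagonal entry belongs to a sink. The graph is then identified by deleting sinks repeatedly.

### 2.3 Approaches to Sparse Linear BNs

With light tails and fixed model constants, the known sufficient sample sizes are as follows.

| Reference | Direction | Sample size |
|---|---|---|
| Ghoshal and Honorio (2018) | backward | $d_M^4\log p$ |
| Park et al. (2021); Hwang et al. (2023) | backward | $d_M^2\log p$ |
| Chen et al. (2019) | forward | $d_{in}^2\log p$ |
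| Gao et al. (2022); Daskalakis et al. (2025) | forward | $d_{in}\log(ep/d_{in})$ |
| Shin et al. (2026) | forward, polynomial time | $d_{in}\log p$ |

Recovering every edge of a dense graph requires order $p$ samples (Ghoshal and Honorio, 2017; Gao et al., 2022). Those lower bounds count edge sets, so they do not apply to the ordering or to the strong edges.

### 2.4 Bayesian Estimation of a Dense Inverse Covariance Matrix

Let $\widehat\Sigma$ be the second-moment matrix of $N$ observations. Take a Gaussian working likelihood and a Wishart prior with scale $(N\lambda)^{-1}I$ on the inverse covariance matrix. The posterior mean is then a known multiple of $(\widehat\Sigma+\lambda I)^{-1}$.

In high dimensions, this matrix behaves like a multiple of $(\Sigma+\mu I)^{-1}$ for an effective shrinkage $\mu>\lambda$ (Rubio and Mestre, 2011; Cheng and Montanari, 2024). When $N\ll p$, the value $\mu$ stays large even as $\lambda\to0$. We therefore combine several priors with signed weights to reach $\mu=0$. As in Hwang et al. (2023), the method uses posterior summaries of inverse covariance matrices. It does not define a posterior on graphs.

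## 3 Algorithm

The inputs are the constants $k_1,k_2,\tau,K$ of Section 4 and a target accuracy $\theta$. Rescale the data so that $k_1=1$. This replaces $k_2$ by $\kappa=k_2/k_1$ and $\tau$ by $k_1\tau$. Set
$$\varepsilon=\min\Big\{\frac{\tau}{48},\frac{\theta}{4\kappa^2},1\Big\},\qquad m=\Big\lfloor\frac{\log p}{600}\Big\rfloor,\qquad r=\frac{m^2}{\log^2(4/\varepsilon)},$$
$$N=\Big\lceil\frac{2048K^2\kappa p}{r}\Big\rceil,\qquad \eta=\frac{48\log p}{\tau},\qquad \lambda_s=r\Big(1+\frac sm\Big)\quad(1\le s\le m).$$

Form $9N$ differences $x_i=(X^{(2i-1)}-X^{(2i)})/\sqrt2$. They follow the same linear BN with symmetric errors. Split them into nine blocks of size $N$. For one block, let $\widehat\Sigma=N^{-1}\sum_i x_ix_i^\top$. For a set $S$, compute
$$R_s=(\widehat\Sigma_S+\lambda_sI)^{-1},\qquad \hat a_s=1-\frac{\operatorname{tr}(\widehat\Sigma_SR_s)}N,\qquad \hat\mu_s=\frac{\lambda_s}{\hat a_s}.$$
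With $T_m$ the Chebyshev polynomial of degree $m$, define the polynomial $P$ and the weights $c_s$ by
$$P(x)=\Big(1+\frac x{3r}\Big)^m\,\frac{T_m\big(\frac{3r+2-x}{3r+x}\big)}{T_m\big(1+\frac2{3r}\big)},\qquad c_s(\mu)=P(-\mu_s)\prod_{t\ne s}\frac{\mu_t}{\mu_t-\mu_s}.$$
The estimate from this block is
$$\sum_{s=1}^m c_s(\hat\mu)\,\hat a_sR_s.\tag{2}$$
Let $\widehat\Omega^S$ be the entrywise median of the nine block estimates, clipped to $[-1,1]$.

> **Algorithm 1 (Dense Linear BN Learning).** Start with $S=V$, an empty list $\hat\pi$, and $\widehat B=0$. While $S\ne\emptyset$:
>
> 1. Draw a pivot $J\in S$ with probability proportional to $\exp(-\eta\widehat\Omega^S_{JJ})$.
> 2. Put $J$ in a set $L$. Independently add each other $j\in S$ with probability $1/(1+e^{-\eta u_j})$, where $u_j=\widehat\Omega^S_{JJ}+2\tau/3-\widehat\Omega^S_{jj}$.
> 3. For $j\in L$ and $k\in S\setminus L$, set $\widehat B_{jk}=-\widehat\Omega^S_{jk}/\max\{\widehat\Omega^S_{jj},1/\kappa\}$.
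> 4. Place the nodes of $L$ at the front of $\hat\pi$ in any order, and replace $S$ by $S\setminus L$.
>
> Return $\hat\pi$ and $\widehat B$.

The randomization limits how much the visited sets reveal about the sample. This allows the same observations to be used in every round.

The algorithm inverts $9m$ matrices once. Deleting a node updates each inverse exactly by a Schur complement in $O(p^2)$ operations. The total cost is therefore $O(p^3\log p)$ arithmetic operations.

## 4 Theoretical Results

**Assumption 1 (Dependency).** $\Sigma\succeq k_1I$ and $\max_j\Sigma_{jj}\le k_2$, where $k_1,k_2>0$.

The gap is needed only on sets that an approximate backward elimination can visit. Call $V$ *reachable*. If $S$ is reachable and nonempty, call $S\setminus L$ reachable whenever
$$\{j\in S:\Omega^S_{jj}\le\omega_S+\tau/3\}\subseteq L\subseteq\{j\in S:\Omega^S_{jj}<\omega_S+\tau\}.\tag{3}$$

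**Assumption 2 (Minimum Gap).** In every reachable set $S$, each node $\ell$ with a child in $S$ satisfies $\Omega^S_{\ell\ell}\ge\omega_S+\tau$.

**Assumption 3 (Moments).** For some $K\ge3$, $\max_j\mathbb E(\epsilon_j/\sigma_j)^4\le K$. In addition, one of the following holds:

- (i) there are at most $p$ nonempty reachable sets;
- (ii) $\max_j\mathbb E(\epsilon_j/\sigma_j)^{20}\le K'$ for a constant $K'$.

Under Assumption 2, each set $L$ in (3) consists of sinks, so every reachable set is ancestral. None of the assumptions bounds a degree or the smallest nonzero weight.

**Theorem 1 (Consistency).** Suppose that Assumptions 1–3 hold, and fix $\theta>0$. Let $\kappa=k_2/k_1$ and $\varepsilon=\min\{k_1\tau/48,\ \theta/(4\kappa^2),\ 1\}$. Let $p$ exceed a threshold depending only on $k_1,k_2,\tau,\theta,K,K'$. There is an absolute constant $C$ such that, if
$$n\ge CK^2\kappa\log^2(4/\varepsilon)\,\frac{p}{\log^2p},$$
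then with probability at least $1-p^{-1/100}$ the output of Algorithm 1 satisfies
$$\hat\pi\text{ is an ordering of }G\qquad\text{and}\qquad\max_{j,k}|\widehat B_{jk}-B_{jk}|\le\theta .$$

In particular, keeping the entries with $|\widehat B_{jk}|>\theta$ finds every edge whose weight exceeds $2\theta$ in absolute value. It reports no false or reversed edge.

For the converse, let $\mathcal H_p$ be the class of Gaussian linear BNs with the following properties:

- all error variances equal one;
- Assumption 1 holds with $k_1=1/7$ and $k_2=5$;
- some directed path visits all nodes and has all its weights at least $1/50$.

Such a network has a unique ordering $\pi$. By (1), it satisfies Assumptions 2 and 3(i) for every $\tau\le1/2500$.

**Theorem 2 (Lower Bound).** There is an absolute constant $c>0$ such that, for all large $p$ and all $n\le cp/\log^2p$,
$$\inf_{\hat\pi}\ \sup_{\mathcal H_p}\ \Pr(\hat\pi\ne\pi)\ge0.45 .$$
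The bound persists if the first $p-2$ elements of $\pi$ are revealed.

**Corollary 3 (Minimax Sample Size).** Fix $k_1\le1/7$, $k_2\ge5$, $\tau\le1/2500$, and the moment constants. The smallest $n$ at which an ordering can be recovered with probability $2/3$, uniformly under Assumptions 1–3, is
$$\Theta\big(p/\log^2p\big).$$
The same holds for the subclass of Gaussian networks with equal error variances. Under the further restriction $d_M\le d$, with $d<p$ large, order $d/\log^2d$ samples remain necessary.

The first two claims combine Theorems 1 and 2. For the last, add isolated standard Gaussian nodes to the networks in $\mathcal H_{d+1}$.

### 4.1 Illustration of the Assumptions

Assumption 2 covers three familiar situations.

*A gap in every ancestral set.* Suppose that the gap condition of Hwang et al. (2023) holds for every ordering of $G$. A non-sink of an ancestral set is an ancestor of one of its sinks, so Assumption 2 follows. There may be exponentially many reachable sets. Assumption 3(ii) covers this case, and it holds for all sub-Gaussian errors.

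*A gap along one ordering.* Suppose that in each prefix of one ordering, the diagonal entry of the last node is smaller than all others by $\tau$. This is the form of the gap used in the proof of Hwang et al. (2023). The reachable sets are the prefixes, so four moments suffice.

*Equal error variances $\sigma^2$.* Let $S_1=V$, and let $S_{t+1}$ be the set of non-sinks of $S_t$. Suppose that
$$\sum_{c\in S_t}\beta_{\ell,c}^2\ge\tau\sigma^2\qquad\text{for all }t\text{ and all }\ell\in S_{t+1}.$$
By (1), the reachable sets are the $S_t$, and four moments again suffice. The sum may come from one strong edge or from many weak ones.

The chain and the star are the two examples of Hwang et al. (2023). The last condition covers a chain of strong edges with arbitrary additional forward edges. It also covers a star with weights of order $p^{-1/2}$. With unequal variances, such stars are hard for every method.

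**Proposition 4 (Star Graphs).** Consider Gaussian star networks with $d_{in}=1$ that satisfy Assumptions 1, 2 and 3(i) with $k_1=1/7$, $k_2=5$ and $\tau=1/2$. For an absolute constant $c>0$, if $n\le c\sqrt p$, then every estimator of the ordering fails with probability at least $0.45$ on one of them.

## 5 Comparison to Existing Approaches

On graphs with degrees of order $p$, Theorem 1 improves every bound in Section 2.3 by at least a factor of $\log^2p$. Theorem 2 shows that no further improvement in $p$ is possible. On sparse graphs, the earlier algorithms need far fewer samples.

Proposition 4 separates the forward and backward conditions. With a constant forward gap, Assumption 1 and bounded indegree, $O(\log p)$ Gaussian samples suffice (Shin et al., 2026). With a constant backward gap, order $\sqrt p$ samples are necessary. Hence no improved analysis or algorithm can replace $d_M$ by $d_{in}$ under Assumption 2.

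The closest work outside graph learning concerns a single functional. Verzelen and Gassiat (2018) prove lower bounds for explained variance under an unknown design covariance. Kong and Valiant (2018) estimate the noise variance of a dense regression from sublinearly many samples by polynomial approximation, and give corresponding lower bounds. Their guarantee needs a bound on the largest eigenvalue, and they show that order $p$ samples are necessary with no restriction at all. Assumption 1 lies between these two cases. Hong et al. (2026) study a quadratic form of the inverse covariance matrix for $p>n$. To our knowledge, no earlier result orders dense networks from $o(p)$ samples under a variance condition, or gives a nearly linear lower bound for ordering at a constant gap.

Several tools in the proofs are borrowed.

- Pairing Chebyshev approximation with moment matching is standard in functional estimation. The reweighting in Lemma 5 follows Wu and Yang (2016).
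- Lemma 2 uses the small-ball method (Koltchinskii and Mendelson, 2015).
- Lemma 3 is a version of the equivalence recalled in Section 2.4, proved by the usual leave-one-out argument.
- The pivot rule is the exponential mechanism (McSherry and Talwar, 2007). Controlling data reuse through stability and mutual information follows Russo and Zou (2016) and Feldman and Steinke (2018).
- Proposition 4 uses the classical random-sign argument (Ingster and Suslina, 2003).

## 6 Summary

Under a constant backward gap and Assumption 1, the ordering of a linear BN has minimax sample size $\Theta(p/\log^2p)$. Sparsity is therefore unnecessary for learning from $o(p)$ samples. In its absence, neither Gaussian errors nor equal variances improve the rate.

The result concerns the dependence on $p$. The constants in Algorithm 1 are far too large for direct use, and no numerical evidence is offered. It remains open to find the sharp dependence on $\tau$ and $\kappa$, and to remove the twentieth moment in Assumption 3(ii).

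## Appendix A. Proof of Theorem 1

Take $k_1=1$ and $p$ large, so that $r\ge1$ and $4\le N\le p$. The algorithm uses $18N$ observations, which is within the stated bound. In this appendix and in the proofs of Lemmas 1–4, $C$ may depend on the fixed model constants.

Write $x_i=A\xi_i$, where $A=(I-B)^{-1}\operatorname{diag}(\sigma_j)$. The coordinates of $\xi_i$ are independent and symmetric, with variance one and fourth moment at most $(K+3)/2\le K$. Expanding the moments gives, for vectors $v$ and symmetric matrices $Q$,
$$\mathbb E(v^\top x_i)^4\le K(v^\top\Sigma v)^2,\qquad \operatorname{Var}(x_i^\top Qx_i)\le K\operatorname{tr}(Q\Sigma Q\Sigma).\tag{4}$$
The choice of $N$ ensures $Nr\ge2048K^2\operatorname{tr}\Sigma$.

Call $\mu\in[r,3r]^m$ *admissible* if $\mu_{s+1}-\mu_s\ge r/m$ for all $s<m$.

**Lemma 1.** For admissible $\mu$ and $\mu'$,
$$\sup_{x\ge1}\Big|\sum_s\frac{c_s(\mu)}{x+\mu_s}-\frac1x\Big|\le\frac\varepsilon2,\qquad \|c(\mu)\|_1\le p^{1/100},$$
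$$\|c(\mu)-c(\mu')\|_1\le4m\,p^{1/100}\|\mu-\mu'\|_\infty .$$

Call a block $x_1,\dots,x_N$ *regular* if
$$\frac1N\sum_{i=3}^Nx_ix_i^\top+rI\succeq\frac{\Sigma}{128K^2}\qquad\text{and}\qquad\operatorname{tr}\widehat\Sigma\le Nr.\tag{5}$$
Both inequalities pass to all principal submatrices.

**Lemma 2.** The two inequalities in (5) fail with probability at most $e^{-N/(256K^2)}$ and $K/N$, respectively. In a regular block, for every $S$, the vector $\hat\mu$ is admissible and $\hat a_s\in[1/2,1]$.

**Lemma 3.** For fixed $S$, $s$ and unit vectors $u,v$,
$$\mathbb E\Big(u^\top\big[\hat a_sR_s-(\Sigma_S+\hat\mu_sI)^{-1}\big]v\Big)^2\le C/N.$$

**Step 1: a fixed set.** Fix $S,j,k$. In a regular block, apply Lemma 1 to the eigenvalues of $\Sigma_S\succeq I$. The $(j,k)$ entry of (2) then differs from $\Omega^S_{jk}$ by at most
$$\frac\varepsilon2+p^{1/100}\max_s\Big|\big[\hat a_sR_s-(\Sigma_S+\hat\mu_sI)^{-1}\big]_{jk}\Big| .$$
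By Lemmas 2 and 3 and Markov's inequality, one block errs by more than $\varepsilon$ with probability at most $Cmp^{1/50}/N\le p^{-0.9}$. The median errs only if five blocks do. Clipping cannot increase the error, because $|\Omega^S_{jk}|\le1$. Thus
$$\Pr\big(|\widehat\Omega^S_{jk}-\Omega^S_{jk}|>\varepsilon\big)\le2^9p^{-4.5}.\tag{6}$$

**Step 2: one round.** Call $S$ *accurate* if all entries of $\widehat\Omega^S-\Omega^S$ are at most $2\varepsilon$ in absolute value. Call a run *typical* if in every round:

- $\widehat\Omega^S_{JJ}\le\min_j\widehat\Omega^S_{jj}+\tau/12$;
- each $j\ne J$ with $|u_j|\ge\tau/12$ enters $L$ exactly when $u_j>0$.

Since $e^{-\eta\tau/12}=p^{-4}$, a run is typical with probability at least $1-2p^{-2}$, whatever the data.

Consider a round of a typical run in which $S$ is reachable and accurate. As $2\varepsilon\le\tau/24$,
$$\omega_S-\tau/24\le\widehat\Omega^S_{JJ}\le\omega_S+\tau/8.$$
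If $\Omega^S_{jj}\le\omega_S+\tau/3$, then $u_j\ge\tau/4$. If $\Omega^S_{jj}\ge\omega_S+\tau$, then $j\neq J$ and $u_j\le-\tau/6$. Hence $L$ satisfies (3), so it consists of sinks and $S\setminus L$ is reachable.

For $j\in L$ we have $\Omega^S_{jj}=\sigma_j^{-2}\ge1/\kappa$. By (1), the weights computed in this round have error at most $2\varepsilon(\kappa+\kappa^2)\le\theta$. The other entries in row $j$ vanish in both $B$ and $\widehat B$.

By induction, a typical run succeeds if every reachable set that it visits is accurate. Under Assumption 3(i), apply (6) and a union bound over at most $p^3$ entries. This proves the theorem in that case.

**Step 3: concentration under Assumption 3(ii).** Let $\Xi$ be the array of all $9Np$ standardized errors, and put $M=p^{1/9}$. All entries lie in $[-M,M]$ except with probability $Cp^{2-20/9}$. Condition on this event from now on. The entries remain independent and symmetric, with variance at most one. The failure probabilities above at most double.

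Let $\Xi'$ be an independent copy of $\Xi$. Let $\Xi^e$ be $\Xi$ with its entry $e$ taken from $\Xi'$. For a function $Z$ of the array, define
$$\nabla(Z)=\Big(\sum_e\big(Z(\Xi)-Z(\Xi^e)\big)^2\Big)^{1/2}.$$
Let $\mathcal G$ be the event that all blocks of $\Xi$ and of every $\Xi^e$ are regular.

**Lemma 4.** On $\mathcal G$, we have $\nabla(\widehat\Omega^S_{jk})\le p^{-0.26}$ simultaneously for all $S,j,k$.

We use two inequalities for functions of independent variables (Boucheron et al., 2013, Theorems 6.10 and 15.5).

- If the variables lie in $[-M,M]$ and $Z$ is convex and $\ell$-Lipschitz, then $\Pr(Z>\mathbb EZ+t)\le e^{-t^2/(8M^2\ell^2)}$.
- For $q\ge2$, $\|Z-\mathbb EZ\|_{L^q}\le4\sqrt q\,\|\nabla(Z)\|_{L^q}$.

The function $(N\operatorname{tr}\widehat\Sigma)^{1/2}$ is convex and $(\operatorname{tr}\Sigma)^{1/2}$-Lipschitz in $\Xi$, with mean at most $(N\operatorname{tr}\Sigma)^{1/2}$. Hence
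$$\Pr(\operatorname{tr}\widehat\Sigma>4\operatorname{tr}\Sigma)\le e^{-N/(8M^2)}.$$
Together with the first bound of Lemma 2 and a union bound, this gives $\Pr(\mathcal G^c)\le e^{-p^{2/3}}$.

Take $Z=\widehat\Omega^S_{jk}$ and $q=\sqrt p$. Clipping gives $\nabla(Z)\le6p$ everywhere, so Lemma 4 yields
$$\|Z-\mathbb EZ\|_{L^q}\le8p^{-0.01}\le\varepsilon/(2e).$$
By Markov's inequality, $\Pr(|Z-\mathbb EZ|>\varepsilon/2)\le e^{-\sqrt p}$. Comparing this with (6) shows that $|\mathbb EZ-\Omega^S_{jk}|\le3\varepsilon/2$. Therefore
$$\Pr(S\text{ is not accurate})\le p^2e^{-\sqrt p}\qquad\text{for each fixed }S.\tag{7}$$

**Step 4: the visited sets.** Let $\Pi$ record all random draws of the algorithm, and let $\mathsf P_\Xi$ be its law given the data. The chain rule for mutual information, independence of the entries, and convexity of relative entropy give
$$I(\Xi;\Pi)\le\sum_eI(\Xi_e;\Pi\mid\Xi_{-e})\le\mathbb E\sum_e\mathrm{KL}(\mathsf P_\Xi\,\|\,\mathsf P_{\Xi^e}).\tag{8}$$
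If two distributions satisfy $\nu'\propto\nu e^h$ with $|h|\le1$, then
$$\mathrm{KL}(\nu\|\nu')=\log\mathbb E_\nu e^h-\mathbb E_\nu h\le\mathbb E_\nu h^2.$$
Write $\Delta_j^e=\widehat\Omega^S_{jj}(\Xi)-\widehat\Omega^S_{jj}(\Xi^e)$. Replacing $\Xi$ by $\Xi^e$ tilts the pivot draw by $h=\eta\Delta^e_J$. It tilts the draw for node $j$ by $h=\eta(\Delta^e_j-\Delta^e_J)\mathbf 1\{j\in L\}$.

On $\mathcal G$, Lemma 4 gives $|h|\le1$. It also shows that $\sum_eh^2$ is at most $4\eta^2p^{-0.52}$ for a draw that deletes a node. The sum is zero for any other draw. Every run deletes exactly $p$ nodes. By the chain rule for relative entropy, the last sum in (8) is therefore at most $4\eta^2p^{0.48}$ on $\mathcal G$.

Off $\mathcal G$, each term is at most $8\eta p^2$, because the scores are clipped and there are at most $p^2$ draws. Hence
$$I(\Xi;\Pi)\le Cp^{0.48}\log^2p.$$

Let $\mathcal B$ be the event that some visited set is not accurate. Under the product of the marginal laws of $\Xi$ and $\Pi$, (7) bounds its probability by $p^3e^{-\sqrt p}$. The data processing inequality gives
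$$\Pr(\mathcal B)\le\frac{I(\Xi;\Pi)+\log2}{\sqrt p-3\log p}\le Cp^{-0.02}\log^2p .$$
Adding the probabilities of an atypical run and of an entry exceeding $M$ leaves a total below $p^{-1/100}$. Step 2 completes the proof. $\blacksquare$

## Appendix B. Proof of Theorem 2

Extra observations can be ignored, so assume that $n=\lfloor cp/\log^2p\rfloor$. In this appendix and in the proofs of Lemmas 5 and 6, $C$ is absolute and $m=\lfloor\log_2n\rfloor\ge3$. Define $\rho_*=400m^2$ and the numbers
$$x_l=\frac{1+m^2\sin^2(\pi l/2m)}{\rho_*}\quad(0\le l\le m),\qquad x_{m+1}=0.$$
They all lie in $[0,1/200]$.

**Lemma 5.** There are probability vectors $w^0,w^1$ on $\{0,\dots,m+1\}$ such that $\sum_lw^0_lx_l^j=\sum_lw^1_lx_l^j$ for $0\le j\le m$, and
$$v_1-v_0\ge\frac1{136},\qquad\text{where }v_h=\sum_l\frac{w^h_l}{1+\rho_*x_l}.$$
Moreover, $\sum_l(1+\rho x_l)^{-1}\le6\sqrt{\rho_*/(1+\rho)}$ for $0\le\rho\le\rho_*$.

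**Lemma 6.** Let $\mathbf g,\mathbf z_0,\dots,\mathbf z_{m+1}\sim N(0,I_n)$ and $W\sim\mathrm{Wishart}_n(10n,I)$ be independent. Put
$$Q=W+\sum_lx_l\mathbf z_l\mathbf z_l^\top,\qquad \mathbf y_h=\mathbf g+\sum_l\sqrt{w_l^h}\,\mathbf z_l .$$
The laws of $(Q,\mathbf y_0)$ and $(Q,\mathbf y_1)$ are within total variation distance $4(m+2)/\sqrt n$.

**Step 1: a hidden conditional variance.** Let $D=10n+m+2$, and let
$$\Lambda=\operatorname{diag}(x_0,\dots,x_{m+1},1,\dots,1)\in\mathbb R^{D\times D}.$$
For an orthogonal matrix $O$ and independent $z\sim N(0,I_D)$ and $g\sim N(0,1)$, set
$$F=O\Lambda^{1/2}z,\qquad Y=g+\sum_{l=0}^{m+1}\sqrt{w^h_l}\,z_l .$$

The network will contain noisy copies of $F$ whose strength grows slowly. Fix a small absolute constant $\gamma\le1/16$. Starting from $\rho_0=0$, define
$$\delta_t=\min\Big\{\gamma,\ \frac{\gamma(1+\rho_{t-1})^{3/2}}{\rho_*},\ \rho_*-\rho_{t-1}\Big\},\qquad\rho_t=\rho_{t-1}+\delta_t,$$
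and stop at the first $T$ with $\rho_T=\rho_*$. At most $2+(2^i+\rho_*2^{-i/2})/\gamma$ steps have $1+\rho_{t-1}\in[2^i,2^{i+1})$. Summing over $i$ with $1\le 2^i\le1+\rho_*$ gives $T\le C\rho_*/\gamma$.

With independent $\xi_t\sim N(0,I_D)$, let
$$U^{[t]}=\sqrt{\frac{1+\rho_{t-1}}{1+\rho_t}}\,\big(\sqrt{\delta_t}\,F+\xi_t\big),\qquad t=1,\dots,T.$$
Gaussian conditioning gives $\operatorname{Cov}(z\mid U^{[1]},\dots,U^{[t]})=(I+\rho_t\Lambda)^{-1}$. In particular,
$$\operatorname{Var}(Y\mid U^{[1]},\dots,U^{[T]})=1+v_h.\tag{9}$$
The same formula shows that the conditional covariance of $U^{[t]}$ given the earlier stages is $(I+OE_tO^\top)^{-1}$, where
$$E_t=\frac{\delta_t}{1+\rho_{t-1}}\,(I-\Lambda)(I+\rho_t\Lambda)^{-1}.$$
We have $0\preceq E_t\preceq\gamma I$. Lemma 5 and the definition of $\delta_t$ give $\operatorname{tr}E_t\le6\gamma/\sqrt{\rho_*}$.

Let $\sigma_{t,i}^2$ be the conditional variance of $U^{[t]}_i$ given all preceding coordinates. Further conditioning can only reduce a Gaussian variance, so
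$$0\le\sigma_{t,i}^{-2}-1\le[OE_tO^\top]_{ii}\le\gamma.\tag{10}$$
For Haar distributed $O$ we have $\mathbb EO_{il}^4\le3/D^2$. Hence $\mathbb E[OE_tO^\top]_{ii}^2\le3(\operatorname{tr}E_t)^2/D^2$, and
$$\mathbb E\sum_{t,i}(\sigma_{t,i}^{-2}-1)^2\le\frac{108\,T\gamma^2}{\rho_*D}\le\frac{C\gamma}n.\tag{11}$$

**Step 2: two networks.** Take two independent copies of this construction, with responses $Y'$ and $Y''$. Under hypothesis $h\in\{0,1\}$, the first copy uses $w^h$ and the second uses $w^{1-h}$.

For small $c$, we have $2TD\le Cnm^2/\gamma\le p-2$. Concatenate the stages of the first copy and then those of the second. Append independent standard Gaussians to obtain $U\in\mathbb R^{p-2}$. Set $X_0=0$ and
$$X_j=\tfrac12X_{j-1}+U_j\qquad(1\le j\le p-2),$$
$$X_a=\tfrac12X_{p-2}+\tfrac14Y'+\zeta_a,\qquad X_b=\tfrac12X_{p-2}+\tfrac14Y''+\zeta_b .$$
Here $a=p-1$ and $b=p$. The pair $(\zeta_a,\zeta_b)$ is independent, centered Gaussian noise with the same law under both hypotheses. Its variances are $1-(1+v_0)/16$, and its covariance is
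$$\beta=\sqrt{v_1-v_0}/4\in[1/50,1/4].$$
Its covariance matrix is thus at least $\frac58I$.

By (9), the conditional covariance of $(X_a,X_b)$ given the other nodes is
$$\begin{pmatrix}1&\beta\\\beta&1+\beta^2\end{pmatrix}\ \text{ if }h=0,\qquad\begin{pmatrix}1+\beta^2&\beta\\\beta&1\end{pmatrix}\ \text{ if }h=1.$$
Represent $X$ as a Gaussian linear BN by successive regressions. Use the order $(1,\dots,p-2,a,b)$ if $h=0$, and $(1,\dots,p-2,b,a)$ if $h=1$. The last two error variances equal one, and the last edge has weight $\beta$. The other error variances equal one or are given by (10).

Now keep all weights and raise every error variance to one. Call the result the *equalized* network.

**Step 3: each equalized network lies in $\mathcal H_p$.** We have $\operatorname{Cov}(U)\succeq I/(1+\gamma)$. The preceding coordinates explain at most $\gamma$ of the variance of $U_j$. The vector $U$ explains at most $1/16$ of the variance of $Y'/4$ or $Y''/4$. All coefficients in these regressions are therefore at most $\sqrt{17}/16<0.26$ in absolute value. Each path edge other than the last has weight $1/2$ plus one such coefficient, so its weight is at least $0.24$.

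The vector $\widetilde U=(U,\ Y'/4+\zeta_a,\ Y''/4+\zeta_b)$ has covariance at least $\frac58I$ and variances at most $17/16$. It equals $LX$ for a matrix $L$ with $\|L\|\le2$. Hence $\operatorname{Cov}(X)\succeq\frac5{32}I\succeq\frac17I$. The recursion gives $\operatorname{Var}(X_j)\le17/4$.

By (10), equalizing increases the covariance matrix by a factor of at most $17/16$. The variances therefore remain below $5$.

**Step 4: the hypotheses are indistinguishable.** Give the two orthogonal matrices independent Haar priors. In one copy, let $\mathbf Z$ be the $n\times D$ matrix of samples of $z$. The samples of $F$ form the matrix $\mathbf Z\Lambda^{1/2}O^\top$.

Two matrices with the same row Gram matrix differ by an orthogonal factor on the right. So, given $\mathbf Z$ and the samples of $g$, the law of $\mathbf Z\Lambda^{1/2}O^\top$ depends only on $\mathbf Z\Lambda\mathbf Z^\top$. This Gram matrix and the samples of $Y$ have the joint law in Lemma 6.

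Before equalizing, the data are thus obtained from two independent pairs $(Q,\mathbf y)$ by a Markov kernel that does not depend on $h$. The two mixture laws are within total variation distance $8(m+2)/\sqrt n=o(1)$.

For fixed orthogonal matrices, the relative entropy of $n$ equalized samples with respect to $n$ original samples is
$$\frac n2\sum_j\big(\sigma_j^{-2}-1-\log\sigma_j^{-2}\big)\le\frac n4\sum_j(\sigma_j^{-2}-1)^2 .$$
By (11), its prior mean is at most $C\gamma$. For small $\gamma$, convexity and Pinsker's inequality show that equalizing moves each mixture by at most $1/40$ in total variation.

The two equalized mixtures are therefore within $1/10$ of each other for large $p$. They are supported on $\mathcal H_p$, share the first $p-2$ elements of the ordering, and order $a$ and $b$ oppositely. Every estimator has average error probability at least $(1-1/10)/2=0.45$. $\blacksquare$

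## Appendix C. Proof of Proposition 4

Let $(X_a,X_b)$ be centered Gaussian with unit variances and correlation $1/2$. Choose a hub $o\in\{a,b\}$. For each of the other $d=p-2$ nodes, let
$$X_j=s_jX_o/\sqrt d+\epsilon_j,\qquad s_j\in\{-1,1\},\quad \epsilon_j\sim N(0,1/2).$$
This is a star rooted at $o$. Its variances are at most $3/2$, and its inverse covariance matrix has norm at most $2+4=6$.

By (1), the diagonal entries are $10/3$ at the hub, $4/3$ at the other node of $\{a,b\}$, and $2$ elsewhere. After the node with entry $4/3$ is deleted, they are $3$ at the hub and $2$ elsewhere. The stated assumptions follow.

Draw the signs uniformly. Compare each mixture with the law in which all $s_j=0$, which does not depend on $o$. Given the samples of $X_a$ and $X_b$, let $\mathbf x\in\mathbb R^n$ be the samples of the hub. The likelihood ratio has second moment
$$\cosh(2\|\mathbf x\|^2/d)^d\le\exp(2\|\mathbf x\|^4/d).$$
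By Jensen's inequality, the relative entropy is at most $2\mathbb E\|\mathbf x\|^4/d=2n(n+2)/d$. The two mixtures are thus within total variation distance $2\sqrt{n(n+2)/d}$, which is at most $1/10$ for small $c$. They order $a$ and $b$ oppositely. $\blacksquare$

## Appendix D. Proofs of Lemmas

### D.1 Proof of Lemma 1

The polynomial $P$ has degree at most $m$, and $P(0)=1$. Comparing residues gives
$$\frac1x\Big(1-\frac{P(x)}{\prod_s(1+x/\mu_s)}\Big)=\sum_s\frac{c_s(\mu)}{x+\mu_s}.$$
For $x\ge1$, the number $(3r+2-x)/(3r+x)$ lies in $[-1,1]$, and $1+x/(3r)\le1+x/\mu_s$. Also,
$$\operatorname{arccosh}\Big(1+\frac2{3r}\Big)=2\operatorname{artanh}\frac1{\sqrt{1+3r}}\ge\frac1{\sqrt r}.$$
The approximation error is therefore at most $1/T_m(1+\frac2{3r})\le2e^{-m/\sqrt r}=\varepsilon/2$.

Now let $\mu$ be complex and within $r/(4m)$ of an admissible vector in each coordinate. Then $|\mu_s|\le4r$ and $|\mu_t-\mu_s|\ge|t-s|r/(2m)$. Apply the identity
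$$w^mT_m(z/w)=\tfrac12\sum_\pm\big(z\pm\sqrt{z^2-w^2}\big)^m$$
with $z=(3r+2+\mu_s)/(3r)$ and $w=1-\mu_s/(3r)$. Since $|z|\le3$ and $|w|\le7/3$, we get $|P(-\mu_s)|\le7^m$. Consequently,
$$\|c(\mu)\|_1\le7^m\sum_{s=1}^m\frac{(8m)^{m-1}}{(s-1)!\,(m-s)!}\le(112e)^m\le e^{6m}\le p^{1/100}.$$
The admissible set is convex. Cauchy's estimate along the segment from $\mu$ to $\mu'$ gives the Lipschitz constant $(4m/r)p^{1/100}$, and $r\ge1$. $\square$

### D.2 Proof of Lemma 2

It suffices to check the first inequality of (5) on vectors with $v^\top\Sigma v=1$ and $\|v\|^2\le1/r$, since the term $rI$ handles the others. Let $f_v(x)=\min\{|v^\top x|,1\}$. By (4) and the Paley–Zygmund inequality, $\mathbb Ef_v\ge1/(4K)$.

Symmetrization and contraction give
$$\mathbb E\sup_v\Big(\mathbb Ef_v-\frac1{N-2}\sum_{i\ge3}f_v(x_i)\Big)\le2\sqrt{\frac{\operatorname{tr}\Sigma}{r(N-2)}}\le\frac1{16K}.$$
By the bounded differences inequality, the supremum exceeds $1/(8K)$ with probability at most $e^{-N/(256K^2)}$. Otherwise, Jensen's inequality gives $N^{-1}\sum_{i\ge3}(v^\top x_i)^2\ge1/(128K^2)$ for all these $v$.

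By (4), $\operatorname{Var}(\operatorname{tr}\widehat\Sigma)\le K(\operatorname{tr}\Sigma)^2/N$. Chebyshev's inequality gives the second probability bound.

Let $\gamma_1,\dots,\gamma_N\ge0$ be the eigenvalues of the Gram matrix $(x_{i,S}^\top x_{i',S}/N)_{i,i'}$. Then $\hat\mu_s$ is the harmonic mean of the numbers $\gamma_i+\lambda_s$. In a regular block,
$$\lambda_s\le\hat\mu_s\le\lambda_s+\operatorname{tr}\widehat\Sigma_S/N\le\lambda_s+r.$$
The derivative of this harmonic mean in $\lambda$ is at least one, by the Cauchy–Schwarz inequality. The last two claims follow. $\square$

### D.3 Proof of Lemma 3

Drop the indices $S$ and $s$, and recall that $\lambda\ge1$. Let $R_{(i)}$ and $R_{(12)}$ denote $R$ with the indicated samples omitted, keeping the factor $1/N$. Then $R\preceq R_{(1)}\preceq R_{(12)}$.

Put $\Gamma=\|\Sigma^{1/2}R_{(12)}\Sigma^{1/2}\|$. Always $\Gamma\le\operatorname{tr}\Sigma/r\le N$, and the first inequality of (5) gives $\Gamma\le128K^2$. So $\mathbb E\Gamma^2\le C$ by Lemma 2. Since $u^\top R_{(1)}\Sigma R_{(1)}u\le\Gamma$, (4) yields
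$$\mathbb E(u^\top R_{(1)}x_1)^4\le C.\tag{12}$$

Let $q_i=x_i^\top R_{(i)}x_i/N$. The Sherman–Morrison formula gives
$$R_{(1)}-R=\frac{R_{(1)}x_1x_1^\top R_{(1)}}{N(1+q_1)},\qquad Rx_1=\frac{R_{(1)}x_1}{1+q_1},\qquad\hat a=\frac1N\sum_i\frac1{1+q_i}.$$
By (12) and the Efron–Stein inequality,
$$\|u^\top(R_{(1)}-R)v\|_{L^2}\le C/N,\qquad\operatorname{Var}(u^\top Rv)\le C/N.\tag{13}$$

Given $R_{(1)}$, the variable $q_1$ has mean $\operatorname{tr}(R_{(1)}\Sigma)/N$. By (4), its conditional variance is at most $K\Gamma\operatorname{tr}(R_{(1)}\Sigma)/N^2\le K\Gamma/N$. Furthermore,
$$0\le\operatorname{tr}\big((R_{(12)}-R_{(1)})\Sigma\big)=\frac{x_2^\top R_{(12)}\Sigma R_{(12)}x_2}{N+x_2^\top R_{(12)}x_2}\le\Gamma .$$
The Efron–Stein inequality thus bounds the variance of the conditional mean by $C/N$. With $a=1/(1+\mathbb Eq_1)$, we obtain
$$\|\hat a-a\|_{L^2}\le\|(1+q_1)^{-1}-a\|_{L^2}\le C/\sqrt N.\tag{14}$$

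Set $\mu=\lambda/a$ and $w=(\Sigma+\mu I)^{-1}v$. Then $\|\lambda w\|\le1$ and $w^\top\Sigma w\le1$. The identity $I=\lambda R+R\widehat\Sigma$ gives
$$u^\top w=\lambda\,\mathbb Eu^\top Rw+\mathbb E\frac{(u^\top R_{(1)}x_1)(x_1^\top w)}{1+q_1}.$$
Replace $R$ by $R_{(1)}$ using (13). Replace $(1+q_1)^{-1}$ by $a$ using Hölder's inequality with (4), (12) and (14). This gives
$$u^\top w=\mathbb Eu^\top R_{(1)}(\lambda I+a\Sigma)w+O(N^{-1/2})=a\,\mathbb Eu^\top Rv+O(N^{-1/2}).$$
Finally, $\|R\|\le1$ and
$$\|(\Sigma+\hat\mu I)^{-1}-(\Sigma+\mu I)^{-1}\|\le|\hat\mu^{-1}-\mu^{-1}|\le|\hat a-a|.$$
Combining these bounds with (13) and (14) proves the lemma. $\square$

### D.4 Proof of Lemma 4

Fix a block, a set $S$ and an index $s$. Restrict all vectors to $S$, and let $A_l$ be the $l$-th column of $A$. Changing $\xi_{il}$ by $\delta$, with $|\delta|\le2M$, adds to $\widehat\Sigma_S$ the matrix
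$$E=\frac\delta N(x_iA_l^\top+A_lx_i^\top)+\frac{\delta^2}NA_lA_l^\top .$$
We have $x_i^\top Rx_i\le N$, and regularity gives $A_l^\top RA_l\le C$. Thus $\|R^{1/2}ER^{1/2}\|\le CM/\sqrt N\le1/2$, and the new inverse satisfies $R'\preceq2R$.

For unit vectors $u,v$, put
$$\alpha_i=\frac{|x_i^\top Ru|+|x_i^\top Rv|}{\sqrt N},\qquad b_l=|A_l^\top Ru|+|A_l^\top Rv|.$$
Since $R\widehat\Sigma_SR\preceq I$ and $R\Sigma_SR\preceq CI$, both $\sum_i\alpha_i^2$ and $\sum_lb_l^2$ are at most $C$. Moreover, $\|R^{1/2}ERu\|\le CM(\alpha_i+b_l)/\sqrt N$, and likewise for $v$. The identity $R-R'=RER-RER'ER$ now gives
$$|u^\top(R-R')v|\le\frac{CM}{\sqrt N}\,\alpha_ib_l+\frac{CM^2}N(\alpha_i^2+b_l^2).$$
Squaring and summing over $i\le N$ and $l\le p$ yields $\nabla(R_{jk})\le CM^2\sqrt p/N$ for all $j,k$.

Because $\hat a=1-(|S|-\lambda\operatorname{tr}R)/N$, the triangle inequality gives
$$\nabla(\hat a)\le\frac{\lambda p}N\max_j\nabla(R_{jj}).$$
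On $\mathcal G$ we have $\hat a\ge1/2$ for all arrays involved, so $\nabla(\hat\mu)\le4\lambda\nabla(\hat a)$.

The quantities $m$, $\lambda$ and $p/N$ are $O(\log^2p)$, and $|\hat aR_{jk}|\le1$. By Lemma 1, each entry of (2) therefore has
$$\nabla\le(\log p)^{C}\,p^{1/100+2/9-1/2}.$$
Changing one array entry affects only one block, and the clipped median moves by no more than that block's estimate. Since $1/100+2/9-1/2<-0.267$, the lemma follows. $\square$

### D.5 Proof of Lemma 5

Write $a_l=\rho_*x_l$, so that $a_l\ge1+l^2$ for $l\le m$. Let $\chi_l=(-1)^l$, halved at $l=0$ and $l=m$. Discrete orthogonality gives $\sum_{l=0}^m\chi_l\cos(j\pi l/m)=0$ for $0\le j<m$. As $a_l$ is affine in $\cos(\pi l/m)$, it follows that $\sum_{l=0}^m\chi_la_l^j=0$ for $0\le j<m$.

Define
$$\nu_l=-\chi_l/a_l\quad(l\le m),\qquad\nu_{m+1}=\sum_{l\le m}\chi_l/a_l.$$
Then $\sum_l\nu_la_l^j=0$ for $0\le j\le m$. Since $\sum_{l\le m}|\chi_l|/a_l<2$, the positive and negative parts of $\nu$ have a common mass of at most $2$. Normalize them to obtain $w^1$ and $w^0$, respectively.

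The sequence $a_0,\dots,a_m$ is increasing, with $a_0=1$ and $a_1\ge13/4$. Hence
$$\sum_{l=0}^{m+1}\frac{\nu_l}{1+a_l}=\sum_{l=0}^m\frac{\chi_l}{1+a_l}\ge\frac14-\frac4{17}=\frac1{68},$$
because the alternating tail starting at $l=2$ is nonnegative. Thus $v_1-v_0\ge1/136$.

For the last claim, if $\rho\le1$, the sum is at most $m+2\le\sqrt{\rho_*/2}$. If $1\le\rho\le\rho_*$, it is at most
$$2+\sum_{l\ge1}\frac1{1+\rho l^2/\rho_*}\le\Big(2+\frac\pi2\Big)\sqrt{\frac{\rho_*}\rho}\le6\sqrt{\frac{\rho_*}{1+\rho}}.\qquad\square$$

### D.6 Proof of Lemma 6

**Derivatives of the Wishart density.** Let $b=9n-1$. The density of $W$ is $f(W)\propto(\det W)^{b/2}e^{-\operatorname{tr}W/2}$ on the positive definite cone, and zero elsewhere. Since $b/2>m$, it has $m$ continuous, integrable derivatives on the space of symmetric matrices.

Let $\mathcal D$ be the matrix of operators $\mathcal D_{uv}=-(1+\mathbf 1\{u=v\})\,\partial/\partial W_{uv}$. It acts on matrix-valued functions by matrix multiplication. Define $H_j=(\mathcal D^jf)/f$. For symmetric $\Theta$, integration by parts gives
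$$\mathbb E\big[H_m(W)e^{i\operatorname{tr}\Theta W}\big]=(2i\Theta)^m\,\mathbb Ee^{i\operatorname{tr}\Theta W}.\tag{15}$$
We claim that
$$\mathbb E\|H_m(W)\|\le2\cdot100^m.\tag{16}$$

Put $Y=bW^{-1}$. Then $H_0=I$ and $H_{j+1}=(I-Y)H_j+\mathcal DH_j$. From $dY=-b^{-1}Y\,dW\,Y$, we compute
$$\mathcal DY^j=\frac jbY^{j+1}+\frac1b\sum_{s=1}^j\operatorname{tr}(Y^s)Y^{j+1-s},\qquad\mathcal D\operatorname{tr}(Y^j)=\frac{2j}bY^{j+1}.$$
Thus $H_j$ is a linear combination of monomials $Y^{j_0}\prod_{s\ge1}(n^{-1}\operatorname{tr}Y^{j_s})$ of total degree at most $j$.

Give such a monomial the weight $2^{j_0}$. Define the size of a formal linear combination as the weighted sum of its absolute coefficients. Applied to a monomial of degree at most $m$, one step of the recursion produces four groups of terms. Relative to the weight of that monomial, their sizes are at most:

- $3$, from multiplication by $I-Y$;
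- $2j_0/b\le2$, from the first term of $\mathcal DY^{j_0}$;
- $(n/b)\sum_{s\ge1}2^{1-s}\le2$, from its second term;
- $\sum_{s\ge1}2j_s2^{j_s+1}/(bn)\le4m/b\le4$, from the trace factors, because $2^m\le n$.

Hence $H_m$ has size at most $11^m$, and $\|H_m\|\le11^m\max\{1,\|Y\|\}^m$.

For an $n\times n'$ standard Gaussian matrix $\mathbf G$ with $n'\ge n+4$, and for $t\ge1$, the pseudoinverse satisfies
$$\Pr\Big(\|\mathbf G^\dagger\|\ge\frac{e\sqrt{n'}}{n'-n+1}\,t\Big)\le t^{-(n'-n+1)}$$
(Halko et al., 2011, Proposition 10.4). With $n'=10n$, this gives $\Pr(\|Y\|\ge9t^2)\le t^{-9n}$. So $\mathbb E\max\{1,\|Y\|\}^m\le2\cdot9^m$, which proves (16).

**Interpolation.** For $s\in[0,1]$, let $w^s=(1-s)w^0+sw^1$, and define $\mathbf y_s$ accordingly. For $t\in\mathbb R^n$, put
$$\Psi_s=e^{i\operatorname{tr}\Theta Q+it^\top\mathbf y_s},\qquad\Phi_s=\mathbb E\Psi_s,\qquad R_l=(I-2ix_l\Theta)^{-1}.$$
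Gaussian integration gives
$$\Phi_s=\mathbb E\big[e^{i\operatorname{tr}\Theta W}\big]\,e^{-\|t\|^2/2}\prod_l\det(R_l)^{1/2}\exp\big(-\tfrac12w_l^s\,t^\top R_lt\big).$$
Write $R_l=\sum_{j<m}(2ix_l\Theta)^j+(2ix_l\Theta)^mR_l$. By Lemma 5, the terms with $j<m$ cancel in the derivative, leaving
$$\partial_s\Phi_s=-\frac12\sum_l(w_l^1-w_l^0)\,x_l^m\;t^\top(2i\Theta)^mR_lt\;\Phi_s .$$
The variables $\mathbf g$, $W$ and $\mathbf z_l$ are independent, and $\Psi_s$ factorizes over them. Inserting $\mathbf g$ in the expectation produces the factor $it$, and inserting $\mathbf z_l$ produces $i\sqrt{w_l^s}R_lt$. With (15), we obtain
$$\partial_s\Phi_s=\sum_l\frac{w_l^1-w_l^0}{2\sqrt{w_l^s}}\;x_l^m\;\mathbb E\big[\mathbf g^\top H_m(W)\mathbf z_l\,\Psi_s\big]$$
for $0<s<1$, where terms with $w^1_l=w^0_l$ are omitted.

Each expectation on the right is the Fourier transform of a signed measure of total mass at most $\mathbb E|\mathbf g^\top H_m\mathbf z_l|\le\sqrt n\,\mathbb E\|H_m\|$. Also,
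$$\int_0^1\frac{|w^1_l-w^0_l|}{2\sqrt{w_l^s}}\,ds=\Big|\sqrt{w_l^1}-\sqrt{w_l^0}\Big|\le1.$$
Integrate over $s$ and use the uniqueness of Fourier transforms. By (16), the total variation distance is at most
$$(m+2)\,200^{-m}\cdot2\sqrt n\,100^m\le\frac{4(m+2)}{\sqrt n}.\qquad\square$$
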